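\documentclass[12pt,reqno]{amsart}
\usepackage[hmargin=0.8in,height=9.3in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\Pib}{\overline{\Pi}}

\title[Default Swap Games with Scheduled Reviews]{Default Swap Games with Scheduled Reviews: Sharp Lower Bounds for Spectrally Negative L\'evy Processes of Unbounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the default swap game of Egami, Leung and Yamazaki, either party may exercise at any instant before default. This paper determines how closely the equilibrium can be approached when the seller of a perpetual step-down contract acts only at review dates, each scheduled at the previous review. The log asset value is a spectrally negative L\'evy process of unbounded variation that satisfies the regularity assumptions of their paper and starts between the two exercise thresholds. If the L\'evy measure has an absolutely continuous part between the thresholds, the least loss attainable with $n$ reviews (expected, discounted, and counted against the buyer's equilibrium strategy) is of order $1/\Phi(n)$, where $\Phi$ is the inverse of the Laplace exponent. Otherwise it is of smaller order. We find the exact constant when the Laplace exponent is regularly varying. With a Gaussian component, $1/\Phi(n)$ is of order $n^{-1/2}$. If the seller's threshold is the default barrier and smooth fit fails there, the best calendar fixed in advance loses order $(\log n/n)^{1/2}$. Cantor-type L\'evy measures produce every exponent strictly between $1/2$ and $1$.
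\end{abstract}
\maketitle

{\noindent\small\textbf{Keywords:} optimal stopping games; $\varepsilon$-equilibrium; L\'evy processes; scale function; discrete exercise; credit default swaps\\
\textbf{JEL Classification:} C73, G13, G33\\
\textbf{Mathematics Subject Classification (2020):} 91A15, 60G40, 60G51, 91G40}

\section{Introduction}

A game-type credit default swap (CDS) lets the protection buyer or the protection seller, whoever moves first, change the premium and the notional amount for a fee. Egami, Leung and Yamazaki \cite{ELY} solved the perpetual version of this game in a structural model, where default is the first passage below zero of a spectrally negative L\'evy process $X$. In the step-down game, the buyer exercises when $X$ rises to a level $B$ and the seller when $X$ falls to a level $A$ or below. If $A=0$ and $X$ has a Gaussian component, the seller would like to exercise just before default, and the authors propose a small positive threshold as an approximation. In either case the seller must be able to act at the instant a threshold is crossed.

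This paper asks how far that requirement can be relaxed. We let the seller act only at \emph{review dates}. At each review she sees the whole history, decides whether to exercise, and fixes the date of the next review. She may randomize, and she may review more often when default looks close. Let $\cE(n)$ be her least loss, relative to the value of the game, when the expected discounted number of reviews against the buyer's equilibrium strategy is at most $n$. We work under the assumptions of \cite{ELY}, with $X$ of unbounded variation and started in $(A,B)$.

When $A>0$, smooth fit holds at the thresholds, and one might expect a loss of order $1/n$ at most. Our main result shows that this is false. If the L\'evy measure has a nonzero absolutely continuous part on $(A,B)$, then $\cE(n)$ is of order $1/\Phi(n)$, where $\Phi$ is the inverse of the Laplace exponent $\phi$. In other words, an $\varepsilon$-equilibrium needs order $\phi(1/\varepsilon)$ reviews, however they are scheduled. This is $\varepsilon^{-2}$ when there is a Gaussian component. The buyer, by contrast, needs only $O(1/\varepsilon)$ dates. The condition on the L\'evy measure is necessary as well as sufficient. For regularly varying $\phi$ we find the exact constant in terms of the scale function.

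The loss comes from jumps that carry $X$ from the continuation region to a point just above the default barrier. A seller who acts continuously steps down at once, while a seller who waits for her next review may be too late. No schedule can anticipate these jumps, but a good one concentrates its reviews at the levels from which they are likely.

We also identify two situations in which adaptive scheduling improves on the rates just described or on fixed calendars. If $A=0$ and smooth fit fails at zero, the best calendar fixed in advance loses order $(\log n/n)^{1/2}$, whereas adaptive reviews lose $O(n^{-1/2})$. If $A>0$, there is a Gaussian component, and the L\'evy measure is a Cantor-type measure of dimension $d\in(0,1)$, then $\cE(n)$ is of order $n^{-1/(1+d)}$.

The game in \cite{ELY} builds on the one-player contracts of \cite{LY}; see \cite{PS} for a drawdown version and \cite{AMS} for Dynkin games driven by general L\'evy processes. All of these allow exercise at any time. Stopping games with exogenous Poisson exercise dates are studied in \cite{HLW,PRY}, and observation dates chosen by the decision maker appear in \cite{BK}. The closest quantitative results concern regular grids. Dupuis and Wang \cite{DW} show that a grid of mesh $h$ costs order $h$ in optimal stopping of a diffusion with smooth fit. Dolinsky and Kifer \cite{DK} give upper bounds for the error of binomial approximations to barrier game options in the Black--Scholes model. Bisewski and Ivanovs \cite{BI} find the probability that a grid misses a level crossing of a L\'evy process; the small-time spatial scale of the process governs their answer, as it does ours. We know of no earlier lower bound for the loss from discrete exercise in default swap games, on a grid or otherwise.

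Several ideas are borrowed. Minimizing a discretization error over adaptive dates with a given expected number follows the work of Fukasawa \cite{Fu} and Rosenbaum and Tankov \cite{RT} on hedging, although their dates are hitting times and require continuous observation. Optimizing an inspection frequency goes back to Keller \cite{Ke}. The form of our constant, and the role of singular measures, parallel Zador's theorem and its extensions in quantization theory \cite{GL}.

Section \ref{sec_model} recalls the game and defines review strategies. Section \ref{sec_main} states the main results and develops the estimates behind them. Section \ref{sec_ex} treats exponential and Cantor-type jumps, and Section \ref{sec_conc} lists some open questions. The proofs are collected in the Appendix.

\section{Game Formulation}\label{sec_model}

Let $X$ be a spectrally negative L\'evy process with Laplace exponent
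\[
\phi(s)=\log\E^0[e^{sX_1}]=c_0s+\frac12\nu^2s^2+\int_{(0,\infty)}\big(e^{-sv}-1+sv1_{\{v<1\}}\big)\Pi(\diff v),\qquad s\ge0,
\]
and let $\Phi$ be the right inverse of $\phi$. We write $\Pib(y):=\Pi(y,\infty)$, and $\pi$ for the density of the absolutely continuous part of $\Pi$. The filtration $(\F_t)$ is the usual one of $X$, enlarged at time zero by a uniform random variable $U$ on $[0,1]$ that is independent of $X$. Fix an interest rate $r>0$. The scale function $W$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\phi(s)-r)$ for $s>\Phi(r)$.

\begin{assumption}\label{ass}
The process $X$ has paths of unbounded variation, $\Pi$ has no atoms, and $W$ is twice differentiable on $(0,\infty)$.
\end{assumption}

This assumption is in force throughout. Its first part gives $W(0)=0$. The other two parts are the assumptions of \cite{ELY}. The last one is automatic when $\nu>0$, and we use it only to quote Theorem \ref{thm_ELY}.

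\subsection{The Game with Continuous Exercise}
Put
\[
\sigma_b:=\inf\{t\ge0:X_t\le b\}\quad\text{and}\quad\tau_B:=\inf\{t\ge0:X_t\notin(0,B)\}.
\]
Default occurs at $\sigma_0$, and $\cS$ is the set of stopping times bounded by $\sigma_0$. The seller chooses $\sigma\in\cS$ and the buyer chooses $\tau\in\cS$. If $\sigma\wedge\tau<\sigma_0$, then at that time the premium rate falls by $\tilde p>0$ and the notional amount by $\tilde\alpha$. An exercising seller pays the fee $\gamma_s\ge0$ and an exercising buyer pays $\gamma_b\ge0$. As in \cite{ELY}, the constants
\[
a:=\tilde\alpha-\gamma_s,\qquad k:=\tilde p+r\gamma_s,\qquad\gamma:=\gamma_b+\gamma_s
\]
are assumed to be positive. After subtracting $\gamma_s$ and the value of the reduced CDS, neither of which depends on the strategies, the buyer's expected cash flow is
\begin{equation}\label{w}
w(x;\sigma,\tau):=\E^x\Big[-k\int_0^{\sigma\wedge\tau}e^{-rt}\diff t+e^{-r(\sigma\wedge\tau)}\big(a1_{\{\sigma\wedge\tau=\sigma_0\}}-\gamma1_{\{\tau<\sigma\}}-\gamma_b1_{\{\tau=\sigma<\sigma_0\}}\big)\Big].
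\end{equation}
Discounted terms vanish at infinite times. In the notation of \cite{ELY}, $w=v-g$. The step-up game is obtained by exchanging the players \cite[Proposition 2.2]{ELY}. Define the nonincreasing function
\[
\ell(y):=a\Pib(y)-k,\qquad y>0.
\]

\begin{theorem}[Egami, Leung and Yamazaki \cite{ELY}]\label{thm_ELY}
There are $0\le A<B\le\infty$, $\theta\ge0$ and a continuous function $u:\R\to[-\gamma,0]$ such that $u=0$ on $(-\infty,A]$, $u=-\gamma$ on $[B,\infty)$, $u'(B-)=0$ if $B<\infty$, and
\begin{equation}\label{u}
u(y)=-\theta W(y)-\int_A^yW(y-z)\ell(z)\diff z,\qquad A<y<B.
\end{equation}
They have the following properties.
\begin{enumerate}
\item If $A>0$, then $\theta=0$, $\ell>0$ on $(0,A)$, and $w(x;\sigma_A,\tau)\le u(x)\le w(x;\sigma,\tau_B)$ for all $\sigma,\tau\in\cS$. This case occurs whenever $a\int(1-e^{-\Phi(r)v})\Pi(\diff v)>k$.
\item If $A=0$, then $\int_0^1v\Pi(\diff v)<\infty$ and $u(x)\le w(x;\sigma,\tau_B)$ for all $\sigma\in\cS$. Moreover, the process
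\begin{equation}\label{M}
M_t:=e^{-rt}u(X_t)+\int_0^te^{-rs}\ell(X_s)1_{\{X_s>A\}}\diff s,
\end{equation}
stopped at $\sigma_0$, is a supermartingale.
\end{enumerate}
\end{theorem}

This collects Theorems 3.1--3.3, Corollary 3.1 and Lemmas 3.1, 3.6 and 3.8 of \cite{ELY}, with $u=v_{A^*,B^*}-g$ on $(0,\infty)$ and $\theta=-\widehat\Psi(A^*,B^*)$. The supermartingale in (2) differs by a martingale from the one in their proof of Theorem 3.2. If $A=0$, Assumption \ref{ass} forces $\nu>0$, and
\begin{equation}\label{decomp}
X_t=X_0+\mu t+\nu Z_t-Y_t
\end{equation}
for some $\mu\in\R$, a standard Brownian motion $Z$ and an independent driftless subordinator $Y$.

\subsection{Review Strategies}
From now on, fix $x\in(A,B)$. A \emph{review strategy} consists of dates $0=T_0<T_1<\cdots$ increasing to infinity, with $T_{i+1}$ measurable with respect to $\F_{T_i}$, and of a stopping time $\sigma\in\cS$ that is one of these dates on $\{\sigma<\sigma_0\}$. The dates may be infinite from some index on. We denote the whole strategy by $\sigma$, and call it a \emph{calendar strategy} if the dates are deterministic. Its number of reviews, its loss, and its loss against the buyer's equilibrium strategy are
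\begin{gather*}
N(\sigma):=\E^x\Big[\sum_{i\ge0}e^{-rT_i}1_{\{T_i<\sigma\wedge\tau_B\}}\Big],\\
L(\sigma):=\sup_{\tau\in\cS}w(x;\sigma,\tau)-u(x),\qquad R(\sigma):=w(x;\sigma,\tau_B)-u(x).
\end{gather*}
We have $0\le R(\sigma)\le L(\sigma)$. If $L(\sigma)\le\varepsilon$, neither player gains more than $\varepsilon$ by deviating from $(\sigma,\tau_B)$, and $N(\sigma)$ counts the reviews needed to play this $\varepsilon$-equilibrium. Our object of study is
\[
\cE(n):=\inf\{L(\sigma):\sigma\text{ is a review strategy with }N(\sigma)\le n\}.
\]
The same infimum over calendar strategies is denoted by $\cE_{\rm cal}(n)$.

The waiting time $\Delta_t:=\min\{T_i:T_i\ge t\}-t$ is left-continuous and adapted, hence predictable. Each period between reviews contains at most $s$ units of time on which $\Delta_t\le s$. Therefore
\begin{equation}\label{near}
\E^x\int_0^{\sigma\wedge\tau_B}e^{-rt}1_{\{\Delta_t\le s\}}\diff t\le sN(\sigma),\qquad s>0.
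\end{equation}

\section{Loss Bounds for the Spectrally Negative L\'evy Model}\label{sec_main}

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, on $x$ and on parameters that have been fixed, but not on the strategy or on the variable tending to a limit. We write $f\asymp g$ if $cg\le f\le Cg$ near the limit in question.

For $A\le b<B$, let $\rho_b:=\sigma_b\wedge\tau_B$. By \cite[Theorem 8.7 and Corollary 8.8]{Ky}, the measure $\E^y\int_0^{\rho_b}e^{-rt}1_{\{X_t\in\diff z\}}\diff t$ has the density
\begin{equation}\label{G}
G_b(y,z):=W(y-b)\frac{W(B-z)}{W(B-b)}-W(y-z),\qquad y,z\in(b,B),
\end{equation}
where the ratio is read as $e^{-\Phi(r)(z-b)}$ if $B=\infty$. Put $G:=G_A(x,\cdot)$, extended by zero. This function is continuous. It is positive on $(A,B)$, because $X$ can descend in arbitrarily small steps and so can visit any point of $(A,B)$ before $\rho_A$.

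We use two further standard facts. First, the $r$-potential density of $X$ is bounded (see \cite[Corollary 8.9]{Ky} and \cite[Section II.5]{Be}), so that
\begin{equation}\label{pot}
\E^y\int_0^\infty e^{-rt}f(X_t)\diff t\le C\int_\R f(z)\diff z,\qquad y\in\R,\ f\ge0.
\end{equation}
Second, if $\nu>0$, then $W$ is locally Lipschitz on $\R$ and $W'(0+)=2/\nu^2$. The $r$-potential density of $X$ killed at $\sigma_0$ then satisfies
\begin{equation}\label{pot0}
e^{-\Phi(r)z}W(y)-W(y-z)\le C(y\wedge z),\qquad0<y\le x,\ z>0.
\end{equation}
These bounds show that $\int G\,\diff\Pi<\infty$, both when $A>0$ and when $A=0$.

\subsection{Main Results}
The first theorem gives the order of the loss as $n\to\infty$.

\begin{theorem}\label{thm_order}
If $\int_A^B\pi(z)\diff z>0$, then $\cE(n)\asymp1/\Phi(n)$. Otherwise $\cE(n)=o(1/\Phi(n))$.
\end{theorem}

Since $X$ has unbounded variation, $\Phi(n)=o(n)$. Thus in the first case no schedule achieves first-order accuracy. Under regular variation we also have the constant.

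\begin{theorem}\label{thm_const}
Suppose that $\phi$ is regularly varying at infinity with index $\beta\in[1,2]$. Then
\[
\lim_{n\to\infty}\Phi(n)\,\cE(n)=\frac{a}{\Gamma(2+1/\beta)}\Big(\int_A^BG(z)\,\pi(z)^{\beta/(\beta+1)}\diff z\Big)^{1+1/\beta}<\infty.
\]
\end{theorem}

The hypothesis holds with $\beta=2$ whenever $\nu>0$. The constant is approached by reviewing, when $X$ is near $z$, at a frequency roughly proportional to $\pi(z)^{\beta/(\beta+1)}$. Here $\pi(z)$ is the density of the jumps that take $X$ from $z$ to the default barrier.

The next theorem shows that calendars distinguish between the two cases of Theorem \ref{thm_ELY}. When $A=0$, the condition $\theta>0$ says that smooth fit fails at zero (see Lemma \ref{lem_u}). For example, $a\Pi(0,\infty)<k$ implies $A=0$ and $\theta>0$, by Theorem \ref{thm_ELY}-(1), \eqref{u} and $u\le0$.

\begin{theorem}\label{thm_cal}
\begin{enumerate}
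\item If $A>0$, then $\cE_{\rm cal}(n)=O(1/\Phi(n))$.
\item If $A=0$ and $\theta>0$, then $\cE_{\rm cal}(n)\asymp(\log n/n)^{1/2}$.
\end{enumerate}
Both upper bounds are achieved with equally spaced dates.
\end{theorem}

\begin{remark}\label{rem_R}
All our lower bounds are proved for $R(\sigma)$. They therefore hold even if the buyer keeps to $\tau_B$ and makes no attempt to exploit the schedule.
\end{remark}

This gives the exact order of the error in the Bermudan approximation of the game.

\begin{corollary}\label{cor}
Restrict both players to exercise at multiples of $h$, with default still monitored continuously. Let $u_h(x)$ be the upper or the lower value of this game. As $h\downarrow0$,
\[
u_h(x)-u(x)\asymp\begin{cases}1/\Phi(1/h),&\text{if }A>0\text{ and }\int_A^B\pi(z)\diff z>0,\\ \sqrt{h\log(1/h)},&\text{if }A=0\text{ and }\theta>0.\end{cases}
\]
\end{corollary}

The proofs proceed in four steps.
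\begin{enumerate}
\item Section \ref{sub_short} estimates the probability of default during one period.
\item Section \ref{sub_loss} splits the seller's loss into nonnegative terms.
\item Section \ref{sub_lower} bounds these terms from below for an arbitrary schedule.
\item Section \ref{sub_upper} constructs schedules that match the lower bounds.
\end{enumerate}

\subsection{Default over a Short Period}\label{sub_short}
Let $I_s:=X_0-\inf_{t\le s}X_t$, and define
\[
F(s,y):=\p^y\{\sigma_0\le s\}=\p\{I_s\ge y\},\qquad\omega_\xi(s):=\int_0^\xi F(s,y)\diff y=\E[I_s\wedge\xi],\qquad\omega:=\omega_1.
\]
Removing the jumps larger than one and applying Doob's inequality gives
\begin{equation}\label{osc}
\p\Big\{\sup_{t\le s}|X_t-X_0|\ge\xi\Big\}\le Cs(1+\xi^{-2}),\qquad s\le1,\ \xi>0.
\end{equation}

\begin{lemma}\label{lem_short}
The following hold as $s\downarrow0$.
\begin{enumerate}
\item We have $\omega(s)\asymp1/\Phi(1/s)$, $s=o(\omega(s))$, and $\omega_\xi(s)=\omega(s)+O(s)$ for each $\xi>0$. Also, $c\delta\,\omega(s)\le\omega(\delta s)\le C\sqrt\delta\,\omega(s)$ uniformly in $\delta\in(0,1]$.
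\item If $\phi$ is regularly varying at infinity with index $\beta$, then $\omega(s)\Phi(1/s)\to1/\Gamma(1+1/\beta)$.
\item If $A=0$, then $\sup_{y>0}\p^y\{\sigma_0\le s,\,X_{\sigma_0}<0\}=o(\sqrt s)$.
\end{enumerate}
\end{lemma}

When $A=0$, the seller wants to forestall a default by creeping. To estimate its probability, put
\[
J_h(z):=\int_{(0,z]}\Big(1\wedge\frac v{\sqrt h}\Big)e^{-(z-v)/\sqrt h}\,\Pi(\diff v),\qquad z>0.
\]

\begin{lemma}\label{lem_creep}
Suppose that $A=0$. For all small $h$ and all $y,b>0$,
\begin{gather}
\p^y\{\sigma_0\le h,\,X_{\sigma_0}=0\}\le e^{-y^2/(8\nu^2h)}+C\,\E^y\int_0^{h\wedge\sigma_0}J_h(X_t)\diff t,\label{creep}\\
\int_0^\infty(z\wedge b)J_h(z)\diff z\le2\sqrt h\int(v\wedge b)\Pi(\diff v).\label{Jint}
\end{gather}
Moreover, for each $t_0>0$ there is $C$ such that, for all small $h$,
\begin{equation}\label{dens}
\p^y\{t<\sigma_0\le t+h,\,X_{\sigma_0}=0\}\le Ch,\qquad y>0,\ t\ge t_0.
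\end{equation}
\end{lemma}

\subsection{Decomposition of the Seller's Loss}\label{sub_loss}
We first record some properties of $u$. The process $M$ is defined by \eqref{M} for every $A\ge0$.

\begin{lemma}\label{lem_u}
Under each $\p^y$, $y>0$, the process $M_{\cdot\wedge\tau_B}$ is a uniformly integrable martingale. For every $\delta>0$ we have $\inf_{y\ge A+\delta}|u(y)|>0$. If $A=0$, then $u(y)/y\to-2\theta/\nu^2$ as $y\downarrow0$.
\end{lemma}

The seller can lose by waiting below $A$, by letting $X$ creep to zero, or by exercising above $A$.

\begin{proposition}\label{prop_loss}
For $\sigma\in\cS$ and $\bar\sigma:=\sigma\wedge\tau_B$,
\begin{equation}\label{regret}
R(\sigma)\ge\E^x\Big[\int_0^{\bar\sigma}e^{-rt}\ell(X_t)1_{\{X_t\le A\}}\diff t+ae^{-r\bar\sigma}1_{\{X_{\bar\sigma}=0\}}+e^{-r\sigma}|u(X_\sigma)|1_{\{\sigma<\tau_B\}}\Big],
\end{equation}
and all three terms are nonnegative. In the other direction,
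\begin{align}
L(\sigma)&\le a\,\E^x\big[e^{-r\sigma_A}1_{\{\sigma_A<\sigma_0=\sigma\}}\big]&&\text{if $A>0$ and $\sigma\ge\sigma_A$},\label{Lpos}\\
L(\sigma)&\le\E^x\big[e^{-r\sigma}\big(|u(X_\sigma)|+a1_{\{X_\sigma=0\}}\big)\big]&&\text{if $A=0$}.\label{Lzero}
\end{align}
\end{proposition}

\subsection{Lower Bounds for an Arbitrary Schedule}\label{sub_lower}
To treat both cases together, we introduce an auxiliary level $b$. \emph{If $A>0$ we take $b=A$. If $A=0$ we take any $b\in(0,x)$.} For $0<\xi<b/4$ and $z>b$, define
\[
\Lambda(s,z):=\int_{(z-\xi,z)}F(s,z-v)\Pi(\diff v)=\E\big[\Pi\big(z-(I_s\wedge\xi),z\big)\big].
\]
This is the rate of jumps from $z$ that land in $(0,\xi)$ and are followed by default within time $s$. With $\pi_\xi(z):=\inf_{0<\delta\le\xi}\Pi(z-\delta,z)/\delta$, the two expressions for $\Lambda$ give
\begin{equation}\label{Lam}
\pi_\xi(z)\,\omega_\xi(s)\le\Lambda(s,z)\le\Pib(b/2)\quad\text{and}\quad\int_b^\infty\Lambda(s,z)\diff z\le\Pib(b/2)\,\omega_\xi(s).
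\end{equation}
The function $\pi_\xi$ is bounded on $(b,\infty)$. By Lebesgue's differentiation theorem, $\pi_\xi\uparrow\pi$ a.e.\ as $\xi\downarrow0$.

The next lemma says that a nearly optimal seller stays in the game, and that she then pays for these jumps.

\begin{lemma}\label{lem_low}
\begin{enumerate}
\item The measure $\E^x\int_0^{\sigma\wedge\rho_b}e^{-rt}1_{\{X_t\in\diff z\}}\diff t$ has a density $G_b^\sigma\le G_b(x,\cdot)$. As $R(\sigma)\to0$, this density tends to $G_b(x,\cdot)$ uniformly and in $L^1$.
\item For fixed $b$ and $\xi$, and uniformly over review strategies,
\[
R(\sigma)\ge a\,\E^x\int_0^{\sigma\wedge\rho_b}e^{-rt}\Lambda(\Delta_t\wedge s,X_t)\diff t-o(\omega(s)),\qquad s\downarrow0.
\]
\end{enumerate}
\end{lemma}

Together with \eqref{near}, this suffices for the order of the loss. For the constant we need the following refinement of \eqref{near}. It requires no continuity of $P$, which allows $\pi$ to be merely measurable.

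\begin{lemma}\label{lem_alloc}
Let $\beta\ge1$, $q:=\beta/(\beta+1)$, $\kappa>0$ and $\psi(p,z):=(\kappa p^q-pz^{1/\beta})^+$. Let $P$ be a bounded nonnegative measurable process. For any review strategies $\sigma^n$ with $N(\sigma^n)\le n$ and waiting times $\Delta^n$,
\[
\limsup_{n\to\infty}\E^x\int_0^{\sigma^n\wedge\tau_B}e^{-rt}\psi(P_t,n\Delta^n_t)\diff t\le\frac{\kappa^{\beta+1}}{\beta+1}.
\]
\end{lemma}

\subsection{Construction of Efficient Schedules}\label{sub_upper}
The main quantity to control is the discounted probability that $X$ survives its passage below $b$ but defaults by the next review:
\[
Q:=\E^x\big[e^{-r\sigma_b}1_{\{\sigma_b<\sigma_0\le\sigma_b+\Delta_{\sigma_b}\}}\big].
\]
If $A>0$ and the seller exercises at the first review from $\sigma_A$ on, then $L(\sigma)\le aQ$ by \eqref{Lpos}.

\begin{lemma}\label{lem_miss}
Fix $b$ and $\xi$. If all periods between reviews have length at most $\bar h\le1$, then
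\[
Q\le\E^x\int_0^{\sigma_b}e^{-rt}\Lambda(\Delta_t,X_t)\diff t+C\bar h.
\]
\end{lemma}

Partition $(b,B)$ into finitely many intervals $D_j$ of positive length, and choose frequencies $\lambda_j>0$. For small $h$, let $\mathbb L_j$ be the lattice $(h/\lambda_j)(U+\mathbb Z)$ and put $h':=h^{6/5}$. The strategy $\sigma^h$ acts as follows at a review $T_i$.
\begin{description}
\item[Phase 1 ($T_i<\rho_b$)] Do not exercise. If $X_{T_i}\in D_j$, let $T_{i+1}$ be the first point of $\mathbb L_j$ after $T_i$.
\item[Phase 2 ($T_i\ge\rho_b$)] If $A>0$, exercise when $\sigma_A\le T_i$. If $A=0$, exercise when $X_{T_i}\le h^{11/20}$. Put $T_{i+1}=T_i+h$ if $T_i<\tau_B$ and $X_{T_i}>h^{1/4}$, and $T_{i+1}=T_i+h'$ otherwise.
\end{description}
The short spacing $h'$ is used close to the barrier. It is also used if the buyer fails to exercise at $\tau_B$; by definition, those reviews do not enter $N(\sigma^h)$.

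\begin{proposition}\label{prop_up}
Let $g_j:=\int_{D_j}G(z)\diff z$ and $m_j:=\int_{D_j}G\,\diff\Pi$. As $h\downarrow0$,
\begin{align*}
hN(\sigma^h)&\le\sum_j\lambda_jg_j+\varepsilon_b+o(1),\\
L(\sigma^h)&\le a\sum_jm_j\int_0^1\omega(zh/\lambda_j)\diff z+(\varepsilon_b+o(1))\,\omega(h).
\end{align*}
Here $\varepsilon_b$ does not depend on the partition or the frequencies. It is zero if $A>0$, and it tends to zero as $b\downarrow0$ if $A=0$.
\end{proposition}

\section{Exponential and Cantor-Type Jumps}\label{sec_ex}

\subsection{Exponential Jumps}
The numerical examples of \cite{ELY} use a jump diffusion with $\nu>0$ and $\Pi(\diff v)=\lambda\eta e^{-\eta v}\diff v$. Here $\Phi(n)\sim\sqrt{2n}/\nu$, and Theorem \ref{thm_const} gives
\[
\cE(n)\sim\frac{a\nu\lambda\eta}{\sqrt2\,\Gamma(5/2)}\Big(\int_A^BG(z)e^{-2\eta z/3}\diff z\Big)^{3/2}\frac1{\sqrt n},
\]
whether or not $A>0$. Asymptotically, halving the loss takes four times as many reviews.

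\subsection{Cantor-Type Jumps}
Assumption \ref{ass} allows singular L\'evy measures, for which the constant in Theorem \ref{thm_const} vanishes. For $d\in(0,1)$, call $\Pi$ \emph{$d$-regular} if its support $K$ is a nonempty compact subset of $(0,\infty)$ and
\[
c\delta^d\le\Pi(z-\delta,z+\delta)\le C\delta^d,\qquad z\in K,\ 0<\delta\le1.
\]
The natural measure on a self-similar Cantor set of dimension $d$ in $[1,2]$ is an example.

\begin{theorem}\label{thm_cantor}
If $\nu>0$, $A>0$ and $\Pi$ is $d$-regular, then $\cE(n)\asymp n^{-1/(1+d)}$.
\end{theorem}

By Theorem \ref{thm_ELY}-(1), the condition $A>0$ holds for any such process when $\gamma_s=0$ and $\tilde p$ is small. Hence every exponent in $(1/2,1)$ occurs among the jump diffusions covered by \cite{ELY}.

\section{Conclusions}\label{sec_conc}
We have measured how much the equilibrium of the default swap game depends on the seller's ability to act instantly. For processes of unbounded variation whose L\'evy measure has an absolutely continuous part between the thresholds, the least loss with $n$ reviews is of order $1/\Phi(n)$. Adaptive scheduling, randomization and smooth fit do not remove this loss.

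Several cases remain open. We have not treated processes of bounded variation, or determined the order for calendars when $A=0$ and $\theta=0$. For singular L\'evy measures outside Theorem \ref{thm_cantor}, we know only that the loss is $o(1/\Phi(n))$. It would also be natural to study finite maturities, and reviews that reveal the asset value with noise.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem_short}]
(1) Let $\phi_0(s):=\nu^2s^2/2+\int_{(0,1)}(e^{-sv}-1+sv)\Pi(\diff v)$. Then $\phi(s)=\phi_0(s)+O(s)$ at infinity, $\phi_0(s)/s\to\infty$ by unbounded variation, and $\phi_0(s)/s^2$ is nonincreasing. Together with convexity, this gives $\lambda\phi(s)\le\phi(\lambda s)\le2\lambda^2\phi(s)$ for all $\lambda\ge1$ and large $s$. Hence, as $z\to\infty$,
\begin{equation}\label{doubling}
\Phi(z)=o(z)\quad\text{and}\quad\sqrt{\lambda/2}\,\Phi(z)\le\Phi(\lambda z)\le\lambda\Phi(z),\quad\lambda\ge1.
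\end{equation}

Put $\tilde\omega(s):=\E[1-e^{-I_s}]=\int_0^\infty e^{-y}F(s,y)\diff y$, and let $\mathbf e_z$ be an independent exponential time of rate $z$. The Wiener--Hopf factorization \cite[Section 8.1]{Ky} gives
\begin{equation}\label{WH}
\E[\tilde\omega(\mathbf e_z)]=1-\frac{z(\Phi(z)-1)}{\Phi(z)(z-\phi(1))}=\frac1{\Phi(z)}+O(1/z)\sim\frac1{\Phi(z)}.
\end{equation}
The function $\tilde\omega$ is nondecreasing and subadditive, so that
\[
e^{-1}\tilde\omega(1/z)\le\E[\tilde\omega(\mathbf e_z)]\le\E[1+z\mathbf e_z]\,\tilde\omega(1/z)=2\tilde\omega(1/z).
\]
Thus $\tilde\omega(s)\asymp1/\Phi(1/s)$ and $s=o(\tilde\omega(s))$. By \eqref{osc}, $F(s,\xi)=O(s)$ for each $\xi>0$. It follows that $\omega_\xi=\omega+O(s)$ and $e^{-\xi}\omega_\xi\le\tilde\omega\le\omega_\xi+O(s)$. Since $\xi$ is arbitrary, $\omega\sim\tilde\omega$. The bounds on $\omega(\delta s)$ now follow from \eqref{doubling}.

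(2) The function $\Phi$ is regularly varying with index $1/\beta$. Apply Karamata's Tauberian theorem \cite[Section 1.7]{BGT} to \eqref{WH}, and use $\omega\sim\tilde\omega$.

(3) Since $\nu>0$, the density of $X_t$ is at most $Ct^{-1/2}$. By the compensation formula, for any $\delta>0$ the probability is at most
\[
\E^y\int_0^s\Pib(X_t)1_{\{X_t>0\}}\diff t\le C\sqrt s\int_0^\delta\Pib(z)\diff z+s\Pib(\delta).
\]
The last integral tends to zero with $\delta$ because $\int_0^1v\Pi(\diff v)<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_creep}]
Let $f(s,y):=e^{-y^2/(4\nu^2s)}1_{\{y\ge0\}}$ for $s\in[h,2h]$. With $\mu$ as in \eqref{decomp}, for $y>0$ and small $h$ we have
\[
\Big(-\partial_s+\mu\partial_y+\frac{\nu^2}2\partial_y^2\Big)f=\Big(-\frac{y^2}{8\nu^2s^2}-\frac{\mu y}{2\nu^2s}-\frac1{4s}\Big)f\le\Big(\frac{\mu^2}{2\nu^2}-\frac1{4s}\Big)f\le0.
\]
For $y\ge0$, both $f$ and $\sqrt h\,|\partial_yf|$ are at most $Ce^{-y/\sqrt h}$. Jumps below zero decrease $f$. Therefore
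\[
\int\big(f(s,z-v)-f(s,z)\big)\Pi(\diff v)\le CJ_h(z),\qquad z>0.
\]
Apply It\^o's formula to $f(2h-t,X_t)$ up to $h\wedge\sigma_0$. This is legitimate because $X$ stays in $[0,\infty)$ except possibly at the final jump. Since $f\ge0$ and $f(s,0)=1$, we obtain \eqref{creep}.

By Fubini's theorem, the left-hand side of \eqref{Jint} equals
\[
\int\Big(1\wedge\frac v{\sqrt h}\Big)\int_0^\infty\big((y+v)\wedge b\big)e^{-y/\sqrt h}\diff y\,\Pi(\diff v).
\]
The inner integral is at most $(b\sqrt h)\wedge(h+v\sqrt h)$, which gives \eqref{Jint}.

For \eqref{dens}, let $s:=t_0/2$, $t\ge t_0$, and let $g\ge0$ be measurable. The density of $X_{t-s}$ is bounded uniformly in $t$ and $y$. Using this and then time reversal on an interval of length $s$, we get
\[
\E^y[g(X_t);t<\sigma_0]\le C\int_0^\infty\E^{y'}[g(X_s);s<\sigma_0]\diff y'\le C\int_0^\infty g(z)\,\p^0\Big\{\sup_{t'\le s}X_{t'}\le z\Big\}\diff z.
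\]
The supremum of $X$ up to $\mathbf e_1$ is exponential with rate $\Phi(1)$. Hence the last probability is at most $(1-e^{-\Phi(1)z})/(1-e^{-s})\le C(z\wedge1)$. Now apply the Markov property at $t$ and \eqref{creep}. The probability in \eqref{dens} is at most
\[
C\int_0^\infty ze^{-z^2/(8\nu^2h)}\diff z+Ch\int_0^\infty(z\wedge1)J_h(z)\diff z\le Ch.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_u}]
The compensation formula gives $\E^y\int_0^{\sigma_0}e^{-rt}\Pib(X_t)\diff t\le1$. So $\sup_{t\le\sigma_0}|M_t|$ is integrable, and optional stopping applies at all times in $\cS$. For $0<y<B$, put
\[
\hat u(y):=\E^y\Big[\int_0^{\tau_B}e^{-rt}\ell(X_t)1_{\{X_t>A\}}\diff t-\gamma e^{-r\tau_B}1_{\{\tau_B<\sigma_0\}}\Big].
\]
Formula \eqref{G} also holds for the interval $(0,B)$, and $\E^y[e^{-r\tau_B};\tau_B<\sigma_0]=W(y)/W(B)$. Comparing with \eqref{u}, we see that $\hat u-u$ is a multiple of $W$ on $(0,B)$. This difference vanishes at $B-$ if $B<\infty$. If $B=\infty$, it is bounded while $W$ is not. Hence $\hat u=u$, and the Markov property yields the martingale claim.

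Let $y_1:=A\vee\sup\{y>0:\ell(y)>0\}$, with $\sup\emptyset=0$. This is finite because $\ell(\infty)=-k$. If $y\in(A,B)$ and $y\le y_1$, then $u(y)<0$ by \eqref{u}. If $y_1<y<B$, stop $M$ at the exit time $\rho$ from $(y_1,B)$ to get
\[
u(y)\le-\gamma\E^y[e^{-r\rho};X_\rho=B]+\E^y\int_0^\rho e^{-rt}\ell(X_t)\diff t.
\]
Both terms are nonpositive. The first is negative if $B<\infty$. If $B=\infty$, the second is negative and tends to $-k/r$ as $y\to\infty$. The second claim follows by continuity of $u$.

Finally, if $A=0$, then $W(y)\sim2y/\nu^2$, and the integral in \eqref{u} is at most $W(y)\int_0^y|\ell(z)|\diff z=o(y)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_loss}]
Let $\rho:=\sigma\wedge\tau$. Applying the compensation formula to the event $\{X_\rho<0\}$ turns \eqref{w} into
\begin{equation}\label{w2}
w(x;\sigma,\tau)=\E^x\Big[\int_0^\rho e^{-rt}\ell(X_t)\diff t+e^{-r\rho}\big(a1_{\{X_\rho=0\}}-\gamma1_{\{\tau<\sigma\}}-\gamma_b1_{\{\tau=\sigma<\sigma_0\}}\big)\Big].
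\end{equation}
Take $\tau=\tau_B$ and subtract $u(x)=\E^x[M_{\bar\sigma}]$. The result is the right-hand side of \eqref{regret} plus the nonnegative term $\gamma_s\E^x[e^{-r\sigma};\sigma=\tau_B<\sigma_0]$. The signs of the three terms follow from Theorem \ref{thm_ELY}.

If $A=0$, then $u(x)\ge\E^x[M_\rho]$ for every $\tau\in\cS$. Subtract this from \eqref{w2} and use $-u\le\gamma$ on $\{\tau<\sigma\}$. This gives \eqref{Lzero}.

For \eqref{Lpos}, compare the random payoffs in \eqref{w} for $(\sigma,\tau)$ and $(\sigma_A,\tau)$. They agree if $\tau<\sigma_A$ or $\sigma_A=\sigma_0$. If $\tau=\sigma_A<\sigma_0$, the first is no larger, since $\gamma\ge\gamma_b$. If $\tau>\sigma_A$, the first exceeds the second by at most $ae^{-r\sigma_A}1_{\{\sigma=\sigma_0\}}$. Now use $w(x;\sigma_A,\tau)\le u(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_low}]
(1) By the strong Markov property,
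\[
G_b(x,z)-G_b^\sigma(z)=\E^x\big[e^{-r\sigma}G_b(X_\sigma,z);\sigma<\rho_b\big].
\]
By \eqref{G} and \eqref{pot}, $G_b(y,z)\le C\wedge W(y-A)$. Since $W(0)=0$, Lemma \ref{lem_u} shows that for each $\delta>0$ there is $C_\delta$ with $G_b(y,z)\le\delta+C_\delta|u(y)|$ for all $y,z$. By \eqref{regret}, the difference above is at most $\delta+C_\delta R(\sigma)$. This proves uniform convergence. Convergence in $L^1$ follows by domination.

(2) Consider the event $E:=\{\rho_b\le\sigma,\ \rho_b<\infty,\ 0<X_{\rho_b}<\xi\}\in\F_{\rho_b}$. On $E$, put $D:=\Delta_{\rho_b}\wedge s$. Let $\zeta$ be the earlier of $\rho_b+D$ and the first exit from $(0,b)$ after $\rho_b$. The seller cannot exercise before her next review, so $\zeta\le\sigma\wedge\tau_B$. By \eqref{osc}, on $E$,
\[
\p^x\{\zeta=\sigma_0\,|\,\F_{\rho_b}\}\ge F(D,X_{\rho_b})-Cs.
\]

Suppose that $A>0$. On $E$, the first two terms in \eqref{regret} add up to at least
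\[
\int_{\rho_b}^\zeta e^{-rt}\big(a\Pib(X_t)-k\big)\diff t+ae^{-r\zeta}1_{\{X_\zeta=0\}}.
\]
By the compensation formula, the conditional expectation of this quantity given $\F_{\rho_b}$ is at least
\[
a\E^x\big[e^{-r\zeta}1_{\{\zeta=\sigma_0\}}\,|\,\F_{\rho_b}\big]-kse^{-r\rho_b}\ge e^{-r\rho_b}\big(aF(D,X_{\rho_b})-Cs\big).
\]
If $A=0$, keep only the second term in \eqref{regret}. Lemma \ref{lem_short}-(3) gives the same bound with $o(\sqrt s)$ in place of $Cs$, and in this case $\omega(s)\asymp\sqrt s$. In both cases,
\[
R(\sigma)\ge a\,\E^x\big[e^{-r\rho_b}F(\Delta_{\rho_b}\wedge s,X_{\rho_b});E\big]-o(\omega(s)).
\]
The event $E$ occurs exactly when $X$ jumps into $(0,\xi)$ at some time $t\le\sigma\wedge\rho_b$. Since $\Delta$ is predictable, the compensation formula identifies the last expectation with the integral in the statement.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_alloc}]
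Direct integration gives $\int_0^\infty\psi(p,z)\diff z=\kappa^{\beta+1}/(\beta+1)$ for $p>0$, while $\psi(0,\cdot)=0$. Also, $\psi(\cdot,z)$ is the difference of $\kappa p^q$ and $\kappa p^q\wedge pz^{1/\beta}$. Both are nonnegative, nondecreasing and concave in $p$, and bounded by $\kappa p^q$. Hence
\begin{equation}\label{holder}
|\psi(p,z)-\psi(p',z)|\le\kappa|p-p'|^q.
\end{equation}

For an integer $m$, let $P^m$ be obtained by averaging each path of $P$ over the intervals $[j/m,(j+1)/m)$. Cut $[0,\sigma^n\wedge\tau_B)$ at the review dates and at the points $j/m$. On each piece, $P^m$ is constant and $\Delta^n$ decreases at unit speed or is infinite. A piece with left endpoint $t'$ therefore contributes at most $e^{-rt'}\kappa^{\beta+1}/((\beta+1)n)$ to the integral of $e^{-rt}\psi(P^m_t,n\Delta^n_t)$. Summing over the pieces and using \eqref{holder}, we bound the expectation in the lemma by
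\[
\frac{\kappa^{\beta+1}}{\beta+1}\cdot\frac{N(\sigma^n)+(1-e^{-r/m})^{-1}}n+\kappa\,\E^x\int_0^\infty e^{-rt}|P_t-P_t^m|^q\diff t.
\]
Let $n\to\infty$ and then $m\to\infty$. The last term vanishes by Lebesgue's differentiation theorem and bounded convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_miss}]
By the strong Markov property, $Q=\E^x[e^{-r\sigma_b}F(\Delta_{\sigma_b},X_{\sigma_b});X_{\sigma_b}>0]$. The event $\{X_{\sigma_b}\ge\xi\}$ contributes at most $F(\bar h,\xi)\le C\bar h$. The event $\{0<X_{\sigma_b}<\xi\}$ contributes the stated integral, by the compensation formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_up}]
All periods have length at most $\bar h:=h\max(1,\max_j1/\lambda_j)$, and $\omega(\bar h)=O(\omega(h))$ by Lemma \ref{lem_short}.

(i) \emph{Reviews in Phase 1.} Such a review at a time $t>0$ belongs to some $\mathbb L_j$ for which $X$ has visited $D_j$ during $[(t-\bar h)^+,t]$. Averaging over $U$, the expected discounted number of Phase 1 reviews is at most
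\[
1+\sum_j\frac{\lambda_j}h\int_0^\infty e^{-rt}\,\p^x\{t<\rho_b,\ X\text{ visits }D_j\text{ during }[(t-\bar h)^+,t]\}\diff t.
\]
For almost every $t$, almost surely, $X$ is continuous at $t$ and $X_t$ is not an endpoint of $D_j$. So the $j$th integral tends to $\int_{D_j}G_b(x,z)\diff z\le g_j$.

(ii) \emph{The estimate of $Q$.} Fix $\xi$ and use Lemma \ref{lem_miss}. Times $t\in(\rho_b,\sigma_b)$ exist only if $\rho_b=\tau_B$, and then $\Delta_t\le h'$ for $t>\rho_b+\bar h$. By \eqref{Lam} and \eqref{pot}, these times contribute $O(\bar h+\omega(h'))=o(\omega(h))$.

For $t<\rho_b$, split $\Lambda$ according to the jump size $v$. Let $S_\xi$ be the set of points within $2\xi$ of a finite endpoint of some $D_j$. By \eqref{pot} and Fubini's theorem, the sizes $v\in S_\xi$ contribute at most $C\Pi(S_\xi)\omega_\xi(\bar h)$, with $C$ independent of $\xi$. The event that $X$ oscillates by more than $\xi$ during $[(t-\bar h)^+,t]$ has probability $O(h)$, and so it contributes $O(h)$.

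In the remaining case, $v$, $X_t$ and the value of $X$ at the preceding review lie in the same $D_j$. Then $\Delta_t$ equals the time from $t$ to the next point of $\mathbb L_j$. The latter variable is uniform on $[0,h/\lambda_j]$ and independent of $X$. This case therefore contributes at most
\[
\sum_j\int_{D_j}\int_0^\xi G(v+y)\int_0^1F(zh/\lambda_j,y)\,\diff z\,\diff y\,\Pi(\diff v)\le\sum_j\int_{D_j}\sup_{[v,v+\xi]}G\ \Pi(\diff v)\int_0^1\omega_\xi(zh/\lambda_j)\diff z.
\]
The strategy does not depend on $\xi$, so we may let $h\downarrow0$ and then $\xi\downarrow0$. Since $\Pi$ has no atoms and $G$ is bounded and continuous, we obtain
\begin{equation}\label{Qest}
Q\le\sum_jm_j\int_0^1\omega(zh/\lambda_j)\diff z+o(\omega(h)).
\end{equation}
If $A>0$, no Phase 2 review occurs strictly before $\sigma^h\wedge\tau_B$, and $L(\sigma^h)\le aQ$. This proves the proposition in that case.

In the rest of the proof $A=0$, so that $\omega(h)\asymp\sqrt h$. The constants do not depend on $b$, the partition or the frequencies.

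(iii) \emph{Reviews in Phase 2.} A Phase 2 review $T_i<\sigma^h\wedge\tau_B$ satisfies $T_i\ge\sigma_b$ and $X_{T_i}>h^{11/20}$. If $X_{T_i}>h^{1/4}$, then by \eqref{osc} $X$ survives the next period, of length $h$, with conditional probability at least $1/2$. The expected discounted number of these reviews is thus at most
\[
\frac Ch\,\E^x\int_{\sigma_b}^{\sigma_0}e^{-rt}\diff t\le\frac Ch\cdot\frac{W(b)}{\Phi(r)}\le\frac{Cb}h.
\]
If $X_{T_i}\le h^{1/4}$, the next period has length $h'$. Since $h'/h^{11/10}\to0$, \eqref{osc} shows that $X$ stays in $(0,2h^{1/4})$ during this period with conditional probability at least $1/2$. By \eqref{pot0}, these reviews contribute at most $(C/h')\int_0^{2h^{1/4}}z\,\diff z=O(h^{-7/10})=o(1/h)$.

(iv) \emph{The loss.} In \eqref{Lzero}, we have $|u(X_{\sigma^h})|\le Ch^{11/20}=o(\sqrt h)$ by Lemma \ref{lem_u}. Since $\Pi$ has no atoms, $X_{\sigma_b}\ne0$ a.s. So a creeping default by time $\sigma_b+\Delta_{\sigma_b}$ contributes at most $aQ$.

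Any other creeping default before exercise occurs in a period starting at some $T_i\ge\sigma_b$. Such a period has length $h$ with $X_{T_i}>h^{1/4}$, or length $h'$ with $X_{T_i}>h^{11/20}$. Summing \eqref{creep} over these periods bounds their contribution by
\[
\frac C{h'}\exp(-ch^{-1/10})+C\,\E^x\int_{\sigma_b}^{\sigma_0}e^{-rt}(J_h+J_{h'})(X_t)\diff t\le o(\sqrt h)+C\sqrt h\int(v\wedge b)\Pi(\diff v).
\]
Here we used \eqref{pot0} with $y=X_{\sigma_b}\le b$, and then \eqref{Jint}. Together with \eqref{Qest}, this proves the proposition with $\varepsilon_b=C\big(b+\int(v\wedge b)\Pi(\diff v)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_order}]
Proposition \ref{prop_up}, with one interval, $\lambda_1=1$ and $h=C/n$, gives $\cE(n)=O(\omega(1/n))=O(1/\Phi(n))$.

Suppose that $\int_A^B\pi(z)\diff z>0$. Choose $b$, $\xi$ and $c_1>0$ so that the set $S:=\{z\in(b,B):\pi_\xi(z)\ge c_1\}$ satisfies $g:=\int_SG_b(x,z)\diff z>0$. Let $N(\sigma)\le n$ and $s:=g/(4n)$. By Lemma \ref{lem_low}-(1), either $R(\sigma)$ exceeds a fixed positive constant or $\int_SG_b^\sigma(z)\diff z\ge3g/4$. In the second case, \eqref{near} gives
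\[
\E^x\int_0^{\sigma\wedge\rho_b}e^{-rt}1_{\{X_t\in S,\ \Delta_t>s\}}\diff t\ge g/2.
\]
Then Lemma \ref{lem_low}-(2) and \eqref{Lam} show that, for large $n$,
\[
R(\sigma)\ge\tfrac12ac_1g\,\omega_\xi(s)-o(\omega(s))\ge c/\Phi(n).
\]

Now suppose that $\pi=0$ a.e.\ on $(A,B)$. Fix $\delta\in(0,1)$ and choose $b$ with $\varepsilon_b\le\delta$. The finite measures $G\,\diff\Pi$ and $G\,\diff z$ are mutually singular. So there are a partition of $(b,B)$ and a set $\mathcal J$ of indices with $\sum_{j\in\mathcal J}g_j\le\delta$ and $\sum_{j\notin\mathcal J}m_j\le\delta$. Take $\lambda_j=1/\delta$ for $j\in\mathcal J$ and $\lambda_j=1$ otherwise. For small $h$, Proposition \ref{prop_up} and Lemma \ref{lem_short}-(1) give $hN(\sigma^h)\le C$ and $L(\sigma^h)\le C\sqrt\delta\,\omega(h)$, with $C$ independent of $\delta$. Hence $\limsup_n\Phi(n)\cE(n)\le C\sqrt\delta$ for every $\delta$.
\end{proof}

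\begin{proof}[Proof of Theorem \ref{thm_const}]
Let $q:=\beta/(\beta+1)$ and $H:=\int_A^BG\pi^q\diff z$. This is finite by H\"older's inequality. By Lemma \ref{lem_short}, $\omega_\xi(zs)/\omega(s)\to z^{1/\beta}$ as $s\downarrow0$. By monotonicity, the convergence is uniform for $z$ in bounded subsets of $[0,\infty)$. Since $q/\Gamma(1+1/\beta)=1/\Gamma(2+1/\beta)$, it suffices to prove that
\[
\cE(n)/\omega(1/n)\longrightarrow aqH^{1/q}.
\]

(i) \emph{Lower bound.} Take strategies $\sigma^n$ with $N(\sigma^n)\le n$. Passing to a subsequence, we may assume that $R(\sigma^n)\to0$, since otherwise there is nothing to prove. Fix $b$, $\xi$ and $\kappa,z_0>0$, and put $P_t:=\pi_\xi(X_t)1_{\{t<\rho_b\}}$. Lemma \ref{lem_low}-(2) with $s=z_0/n$, together with \eqref{Lam}, gives
\[
\frac{R(\sigma^n)}{a\,\omega(1/n)}\ge\E^x\int_0^{\sigma^n\wedge\rho_b}e^{-rt}P_t\,(n\Delta_t^n\wedge z_0)^{1/\beta}\diff t-o(1).
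\]
For $p,z\ge0$, considering $z\ge z_0$ and $z<z_0$ separately shows that
\[
p\,(z\wedge z_0)^{1/\beta}\ge\big(\kappa p^q\wedge pz_0^{1/\beta}\big)-\psi(p,z).
\]
Apply Lemma \ref{lem_low}-(1) to the first term and Lemma \ref{lem_alloc} to the second. We obtain
\[
\liminf_{n\to\infty}\frac{R(\sigma^n)}{a\,\omega(1/n)}\ge\int_b^B\big(\kappa\pi_\xi(z)^q\wedge\pi_\xi(z)z_0^{1/\beta}\big)G_b(x,z)\diff z-\frac{\kappa^{\beta+1}}{\beta+1}.
\]
Let $z_0\uparrow\infty$, then $\xi\downarrow0$, and then $b\downarrow0$ if $A=0$. By monotone convergence, the right-hand side tends to $\kappa H-\kappa^{\beta+1}/(\beta+1)$. The supremum of this expression over $\kappa>0$ is $qH^{1/q}$.

(ii) \emph{Upper bound.} Fix $b$, a partition and $\delta>0$. Put $\tilde m_j:=m_j+\delta$ and $\tilde H:=\sum_j\tilde m_j^qg_j^{1-q}$, and choose $\lambda_j:=(\tilde m_j/g_j)^q/\tilde H$. Since $q/\beta=1-q$,
\[
\sum_j\lambda_jg_j=1\quad\text{and}\quad\sum_j\tilde m_j\lambda_j^{-1/\beta}=\tilde H^{1/q}.
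\]
Take $h:=(1+\varepsilon_b+\delta)/n$. By Proposition \ref{prop_up}, $N(\sigma^h)\le n$ for large $n$, and
\[
\limsup_{n\to\infty}\frac{\cE(n)}{\omega(1/n)}\le(1+\varepsilon_b+\delta)^{1/\beta}\big(aq\tilde H^{1/q}+\varepsilon_b\big).
\]
Let $\delta\downarrow0$, and then pass to a refining sequence of partitions that generates the Borel sets of $(b,B)$. The step functions equal to $m_j/g_j$ on $D_j$ form a nonnegative martingale under the normalized measure $G\,\diff z$ on $(b,B)$. This martingale converges a.e.\ to $\pi$, the density of the absolutely continuous part of $G\,\diff\Pi$ with respect to $G\,\diff z$. It is bounded in $L^1$, so its $q$th powers are uniformly integrable. Hence $\sum_jm_j^qg_j^{1-q}\to\int_b^BG\pi^q\diff z\le H$. Finally, let $b\downarrow0$ if $A=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cal}]
For the upper bounds take $T_i=ih$, so that $N(\sigma)\le(1-e^{-rh})^{-1}\le C/h$. If $A>0$, exercise at the first review from $\sigma_A$ on. Lemma \ref{lem_miss}, \eqref{Lam} and \eqref{pot} give $L(\sigma)\le aQ\le C\omega(h)$, which proves (1).

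If $A=0$, exercise at the first review with $X_{T_i}\le4\nu\sqrt{h\log(1/h)}$. In every earlier period, the first term in \eqref{creep} is at most $h^2$. Sum \eqref{creep} over the periods and use \eqref{pot0} and \eqref{Jint}. Then \eqref{Lzero} and Lemma \ref{lem_u} give
\[
L(\sigma)\le C\sqrt{h\log(1/h)}+Ch+C\sqrt h.
\]
It remains to prove the lower bound in (2). Since $\theta>0$, Lemma \ref{lem_u} gives $|u(y)|\ge c(y\wedge1)$ for all $y>0$.

(i) We claim that there are $c_1>0$ and $0<t_0<t_1$ such that, for every $y\in(0,x/2)$, the event
\[
E_y:=\{t_0<\sigma_y\le t_1,\ \sigma_y<\tau_B,\ X_{\sigma_y}=y\}
\]
has $\p^x$-probability at least $c_1$. For fixed $s$, we have $F(s,y')\to1$ as $y'\downarrow0$. By this, Lemma \ref{lem_short}-(3) and \eqref{osc}, we can choose first $s$ and then $y_0$ with the following property. From any height at most $y_0$ above a level, with probability at least $1/2$, $X$ creeps to that level within time $s$ without first rising by $(B-x)\wedge1$. Descend from $x$ to $y$ in $m:=\lceil x/y_0\rceil$ equal steps, and put $t_1:=ms$. The strong Markov property and \eqref{osc} give $\p^x(E_y)\ge2^{-m}-Ct_0$. The claim follows for small $t_0$.

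(ii) Let $\sigma$ be a calendar strategy with $N(\sigma)\le n$. We may assume that $R(\sigma)$ is smaller than any fixed constant. Fix $b\in(0,x)$. Since $\nu>0$, we have $\p^x\{\rho_b>t_1+2\}>0$. By Lemma \ref{lem_low}-(1), $\E^x\int_{\sigma\wedge\rho_b}^{\rho_b}e^{-rt}\diff t\to0$ as $R(\sigma)\to0$. Therefore $\p^x\{\sigma\wedge\tau_B>t_1+1\}\ge c$, and so the calendar has at most $Cn$ dates in $[0,t_1+1]$.

Put $h:=\delta/n$ and $y:=\frac\nu2\sqrt{h\log(1/h)}$. The times $t\in(t_0,t_1]$ for which $[t,t+h]$ contains a date are covered by $Cn$ intervals of the form $(t',t'+h]$ with $t'\ge t_0$. Apply \eqref{dens} to $X-y$. The part of $E_y$ on which $\sigma_y$ is such a time has probability at most $C\delta$. Fix $\delta$ so that $C\delta\le c_1/2$. Then the event
\[
E':=E_y\cap\{[\sigma_y,\sigma_y+h]\text{ contains no date}\}\in\F_{\sigma_y}
\]
has probability at least $c_1/2$ for large $n$.

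(iii) On $E'\cap\{\sigma<\sigma_y\}$, we have $\sigma<\tau_B$ and $|u(X_\sigma)|\ge cy$. On $E'\cap\{\sigma\ge\sigma_y\}$, the seller cannot exercise during $[\sigma_y,\sigma_y+h]$. By \eqref{decomp}, Lemma \ref{lem_short}-(3) and \eqref{osc}, the conditional probability that $X$ creeps to zero in this interval, before reaching $B$, is at least
\[
\p\{\mu h+\nu Z_h\le-y\}-o(\sqrt h)=h^{1/8+o(1)}\ge y.
\]
All these times are at most $t_1+1$. So \eqref{regret} yields $R(\sigma)\ge cy\,\p^x(E')\ge c(\log n/n)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper value is at most $u(x)+L(\sigma)$ for the equally spaced strategies in the preceding proof.

For the lower value, let $\tau'$ be the earlier of $\sigma_0$ and the first multiple of $h$ from $\tau_B$ on. Compare the random payoffs in \eqref{w} for $(\sigma,\tau')$ and $(\sigma,\tau_B)$. They agree if $\sigma<\tau_B$ or $\tau_B=\sigma_0$. Otherwise, the delay adds at most $kh$ to the running cost and does not decrease the discounted terminal term. Hence
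\[
w(x;\sigma,\tau')\ge u(x)+R(\sigma)-kh,\qquad\sigma\in\cS.
\]
Every strategy of the seller on the grid is a calendar strategy with $N(\sigma)\le C/h$. The result follows from Theorems \ref{thm_order} and \ref{thm_cal}, Remark \ref{rem_R}, and $h=o(1/\Phi(1/h))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cantor}]
Since $\Pi$ is finite, \eqref{decomp} holds with $Y$ a compound Poisson process. Also $\omega(s)\asymp\sqrt s$. Take $b=A$ and fix $\xi$.

We first check that $\Pi(A,B)>0$. Otherwise $\ell$ equals a constant $\ell_0$ on $(A,B)$, and $u(y)=-\ell_0\int_0^{y-A}W(z)\diff z$ there. Lemma \ref{lem_u} gives $\ell_0>0$. This contradicts the boundedness of $u$ if $B=\infty$, and it contradicts $u'(B-)=0$ if $B<\infty$.

(i) \emph{Lower bound.} For small $\delta$ and $0<y\le\delta$, \eqref{decomp} gives $F(\delta^2,y)\ge c$. Hence $\Lambda(\delta^2,z)\ge c\,\Pi(z-\delta,z)$. Let $N(\sigma)\le n$. We may assume that $R(\sigma)$ is small. Since $\Pi(A,B)>0$ and $G$ is positive and continuous on $(A,B)$, Lemma \ref{lem_low}-(1) gives $c_1>0$ with
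\[
\int G_b^\sigma(z)\,\Pi(z-\delta,z)\diff z\ge c_1\delta
\]
for all small $\delta$. Also $\Pi(z-\delta,z)\le C_1\delta^d$ for every $z$. By Lemma \ref{lem_low}-(2) with $s=\delta^2$ and by \eqref{near},
\[
R(\sigma)\ge c\,(c_1\delta-C_1n\delta^{2+d})-o(\delta).
\]
The choice $\delta^{1+d}=c_1/(2C_1n)$ gives $R(\sigma)\ge cn^{-1/(1+d)}$.

(ii) \emph{A schedule and its number of reviews.} For small $\delta$, let
\[
h(y):=\delta\big(\delta+\operatorname{dist}(y,K)\wedge1\big)\le2\delta,\qquad T_{i+1}:=T_i+h(X_{T_i}).
\]
Exercise at the first review from $\sigma_A$ on. The function $h$ is $\delta$-Lipschitz, and $\delta\sqrt{h(y)}\le h(y)$. By \eqref{osc}, with conditional probability at least $1/2$, $X$ moves by at most $C\sqrt{h(X_{T_i})}$ during the $i$th period. In that event $h(X_t)\le Ch(X_{T_i})$ throughout the period. Therefore, by \eqref{pot},
\[
N(\sigma)\le C\,\E^x\int_0^\infty\frac{e^{-rt}}{h(X_t)}\diff t\le\frac C\delta+\frac C\delta\int_{\{\operatorname{dist}(y,K)<1\}}\frac{\diff y}{\delta+\operatorname{dist}(y,K)}.
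\]
For $\varepsilon\le1$, $d$-regularity shows that an $\varepsilon$-separated subset of $K$ has at most $C\varepsilon^{-d}$ points. So the $\varepsilon$-neighborhood of $K$ has Lebesgue measure at most $C\varepsilon^{1-d}$. Summing over dyadic $\varepsilon$ between $\delta$ and $1$ bounds the last integral by $C\delta^{-d}$. Thus $N(\sigma)\le C\delta^{-1-d}$.

(iii) \emph{Its loss.} By \eqref{Lpos} and Lemma \ref{lem_miss}, it suffices to prove that
\begin{equation}\label{goal}
\int_0^\infty e^{-rt}\,\E^x\big[F(\Delta_t,X_t-v);\,0<X_t-v<\xi\big]\diff t\le C\delta,\qquad v\in K.
\end{equation}
The times $t\le2\delta$ contribute at most $2\delta$. For $t>2\delta$, let $E_t$ be the event that $X$ has no jump in $(t-2\delta,t]$. Its complement has probability $O(\delta)$ and so contributes $O(\delta)$. Define
\[
\Theta_t:=1+\delta^{-2}\sup_{0\le s\le2\delta}\big(\delta|X_t-X_{t-s}|-s/2\big).
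\]
If $\delta|\mu|\le1/4$, Brownian scaling gives $\E^x[\Theta_t;E_t]\le1+\E\sup_{s\ge0}(\nu|Z_s|-s/4)<\infty$.

Suppose that $t\in(T_i,T_{i+1}]$ and $X_t=v+y$ with $y>0$. Since $\operatorname{dist}(X_t,K)\le y$ and $t-T_i\le h(X_{T_i})$,
\[
h(X_{T_i})\le\delta(\delta+y)+\delta|X_t-X_{T_i}|\le\delta^2\Theta_t+\delta y+\tfrac12h(X_{T_i}).
\]
Hence $\Delta_t\le2\delta(\delta\Theta_t+y)$, and also $\Delta_t\le2\delta$. The Gaussian tail bound gives $F(s,y)\le Cs+Ce^{-y^2/(4\nu^2s)}$ for $s\le1$. It follows that
\[
F(\Delta_t,y)\le C\delta+C\exp\Big(-\frac{y^2}{8\nu^2\delta(\delta\Theta_t+y)}\Big).
\]
The substitution $y=\delta\Theta_tz$ shows that the integral of the right-hand side over $y\in(0,\xi)$ is at most $C\delta\Theta_t$.

Both $E_t$ and $\Theta_t$ are determined by the increments of $X$ on $[t-2\delta,t]$. Given these increments, $X_t$ has a density bounded by $C(t-2\delta)^{-1/2}$. The remaining part of \eqref{goal} is therefore at most
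\[
C\delta\int_{2\delta}^\infty e^{-rt}(t-2\delta)^{-1/2}\,\E^x[\Theta_t;E_t]\diff t\le C\delta.
\]
So $L(\sigma)\le C\delta$. Taking $\delta$ to be a suitable multiple of $n^{-1/(1+d)}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMS} L. Aspirot, E. Mordecki, and A. Sosa. Dynkin games for L\'evy processes. arXiv:2410.23509.
\bibitem{BK} E. Bayraktar and R. Kravitz. Quickest detection with discretely controlled observations. arXiv:1212.4717.
\bibitem{Be} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BI} K. Bisewski and J. Ivanovs. Zooming-in on a L\'evy process: failure to observe threshold exceedance over a dense grid. arXiv:1904.06162.
\bibitem{DK} Y. Dolinsky and Y. Kifer. Binomial approximations for barrier options of Israeli style. arXiv:0907.4136.
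\bibitem{DW} P. Dupuis and H. Wang. On the convergence from discrete to continuous time in an optimal stopping problem. \emph{Ann. Appl. Probab.}, 15(2):1339--1366, 2005.
\bibitem{ELY} M. Egami, T. Leung, and K. Yamazaki. Default swap games driven by spectrally negative L\'evy processes. \emph{Stochastic Process. Appl.}, 123(2):347--384, 2013. arXiv:1105.0238, whose numbering is used here.
\bibitem{Fu} M. Fukasawa. Asymptotically efficient discrete hedging. In \emph{Stochastic Analysis with Financial Applications}, pages 331--346. Birkh\"auser, 2011.
\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730. Springer, 2000.
\bibitem{HLW} D. Hobson, G. Liang, and E. Wang. Zero-sum Dynkin games under common and independent Poisson constraints. arXiv:2411.07134.
\bibitem{Ke} J. B. Keller. Optimum checking schedules for systems subject to random failure. \emph{Management Sci.}, 21(3):256--260, 1974.
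\bibitem{Ky} A. E. Kyprianou. \emph{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer, 2006.
\bibitem{LY} T. Leung and K. Yamazaki. American step-up and step-down default swaps under L\'evy models. \emph{Quant. Finance}, 13(1):137--157, 2013.
\bibitem{PS} Z. Palmowski and B. A. Surya. Optimal valuation of American callable credit default swaps under drawdown of L\'evy insurance risk process. arXiv:1904.10063.
\bibitem{PRY} J. L. P\'erez, N. Rodosthenous, and K. Yamazaki. Non-zero-sum optimal stopping game with continuous versus periodic exercise opportunities. arXiv:2107.08243.
\bibitem{RT} M. Rosenbaum and P. Tankov. Asymptotically optimal discretization of hedging strategies with jumps. \emph{Ann. Appl. Probab.}, 24(3):1002--1048, 2014.
\end{thebibliography}

\end{document}
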